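# Wide two-layer ReLU and quadratic networks of maximal ℓ∞ margin add modulo a prime with square waves

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohamadi et al. (2023) attribute grokking on modular addition to margin maximization, and show that quadratic networks with large $\ell_\infty$-normalized margin generalize from $\tilde O(p^{5/3})$ samples. We solve this margin problem. For primes $p\ge13$ and two-layer networks with a non-degenerate convex activation, such as ReLU or the square, we compute the best margin over all widths on the full addition table. Every network attaining it consists of $\pm1$ square waves, up to two weights per neuron. For large primes, $O(p)$ random examples force every network of nearly optimal training margin to be close to this form and to have small test error. The order $p$ is optimal. Finally, for the square activation, large primes and the full table, continuous-time AdamW reaches and keeps a $1-\delta$ fraction of the optimal margin. This last result assumes a large logit scale, a suitably small random initialization and stability constant, and a large width that we do not bound explicitly.

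## 1 Introduction

Networks trained on part of the addition table modulo $p$ can fit their examples long before they predict the remaining entries, an effect that Power et al. (2022) named grokking. Mohamadi et al. (2023, 2024) explain its second phase by margin maximization. Their bound normalizes the margin by the $\ell_\infty$ norm of the weights, which is the norm that AdamW constrains (Xie & Li, 2024).

Nanda et al. (2023) and Gromov (2023) described sinusoidal solutions of the task. Morwani et al. (2024) proved that sinusoids maximize the $\ell_{2,3}$ margin of quadratic networks on the full table. He et al. (2026a, b) analyzed how gradient flow selects one frequency per neuron. Tian (2025) studied the stability of such features under subsampling, and Huang & Li (2025) gave near-linear sample bounds for sine networks. Tsilivis et al. (2025) and Gronich & Vardi (2026) related sign descent and Adam on homogeneous networks to KKT points of the $\ell_\infty$ margin, which need not be global optima. Closest to our work, Swaroop (2026) observed that ReLU networks trained with AdamW develop nearly binary square waves in their input weights. That paper also proves that wide random square-wave networks classify correctly.

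These works leave three questions open. Which networks maximize the $\ell_\infty$ margin? How many examples do they need? Does the optimizer reach them? For prime moduli we answer the first exactly and the second up to a constant factor, for all non-degenerate convex activations. We answer the third for wide quadratic networks trained on the full table by continuous-time AdamW from small initialization. The starting point is that an $\ell_\infty$ constraint turns the margin problem into counting the solutions of $a+b=c$ in three sets.

## 2 Setup

Let $p$ be prime. An input $x=(a,b)\in\mathbb Z_p^2$ has label $y=a+b$. A neuron is a triple $z=(u,v,w)$ of real functions on $\mathbb Z_p$, and the network $\theta=(z_1,\dots,z_h)$ has logits

$$f_\theta(x,c)=\frac1h\sum_{i=1}^h w_i(c)\,\sigma\big(u_i(a)+v_i(b)\big).\tag{1}$$

For $\sigma(t)=t^2$ this is the network of Mohamadi et al. (2023) divided by its width.

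We call $\sigma:\mathbb R\to\mathbb R$ *admissible* if it is convex and is not affine on any interval $(s-1,s+1)$ with $|s|<1$. Put $\kappa=\sigma(2)-2\sigma(0)+\sigma(-2)$. ReLU ($\kappa=2$), the square ($\kappa=8$) and softplus are admissible.

The margin on a set of inputs $S$ is

$$\gamma_S(\theta)=\min_{x\in S}\ \min_{c\ne y}\ \big[f_\theta(x,y)-f_\theta(x,c)\big],$$

and $\gamma(\theta)$ is the margin on the full table. We maximize it subject to $\|\theta\|_\infty\le1$. For homogeneous activations this is the $\ell_\infty$-normalized margin problem. The test error is the fraction of inputs in $\mathbb Z_p^2$ whose margin is not positive.

Let $\mathrm{sq}(t)=\operatorname{sign}\cos2\pi t$. A *square-wave neuron* of frequency $k\in\mathbb Z_p\setminus\{0\}$ is

$$u(a)=\mathrm{sq}\Big(\frac{ka}p+\alpha\Big),\quad v(b)=\mathrm{sq}\Big(\frac{kb}p+\beta\Big),\quad w(c)=\mathrm{sq}\Big(\frac{kc}p+\alpha+\beta\Big),\qquad \alpha,\beta\in\tfrac1{2p}\mathbb Z.\tag{2}$$

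The symbols $\mathbb E_x$ and $\mathbb E_i$ denote uniform averages over inputs and neurons. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ on $\mathbb Z_p$ use the uniform probability measure. We write $\operatorname{dist}(z)$ for the minimum of $\|u-u^\circ\|_1+\|v-v^\circ\|_1+\|w-w^\circ\|_1$ over square-wave neurons $(u^\circ,v^\circ,w^\circ)$.

## 3 Max-Margin Solutions and Generalization Bound

Let $\chi=(-1)^{(p-1)/2}$ and

$$\gamma_p=\frac\kappa8\cdot\frac{p^3+p-2\chi}{p^2(p-1)}.$$

**Theorem 1.** *Let $p\ge13$ be prime, let $\sigma$ be admissible, and consider networks with $\|\theta\|_\infty\le1$.*

*(a) At every width, $\gamma(\theta)\le\gamma_p$. Equality is attained when $p^2(p-1)$ divides $h$. At every width, some network has $\gamma(\theta)\ge\gamma_p-O_\sigma(\sqrt{\log p/h})$.*

*(b) If $\gamma(\theta)=\gamma_p$, then every neuron equals a square-wave neuron, except possibly in one entry of $u$ and one entry of $v$. There are no exceptions if $\sigma$ is strictly convex. Each pair of frequencies $\pm k$ is used by the same number of neurons.*

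The proof is in Appendix A.

The activation therefore affects the optimal margin only through $\kappa$, and it does not affect the waveform. For the square activation $\gamma_p\to1$, whereas the sinusoidal construction of Mohamadi et al. (2023, Appendix B) has margin $1/2$.

The same structure is already forced by a constant number of examples per symbol.

**Theorem 2.** *Fix an admissible $\sigma$ and $\varepsilon>0$. There are $\delta>0$, $C_0$ and $p_0$ with the following property. Let $p\ge p_0$ be prime, and let $S$ consist of $m\ge C_0p$ independent uniform inputs. With probability at least $1-e^{-p}$, every network of every width with $\|\theta\|_\infty\le1$ and $\gamma_S(\theta)\ge\kappa/8-\delta$ satisfies*

$$\mathbb E_i\operatorname{dist}(z_i)\le\varepsilon\qquad\text{and}\qquad\text{test error}\le\varepsilon .$$

*This includes every maximizer of the training margin at any width $h\ge C_0\log p$.*

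The proof is in Appendix B.

The order $p$ cannot be improved. Take any maximizer and set $u_i(a)=0$ for every first operand $a$ that is absent from $S$. The training margin is unchanged. For each $b$, at most one of these operands is now classified correctly, so the test error is at least $1-(m+1)/p$.

Theorem 2 needs a nearly optimal margin, while the $\tilde O(p^{5/3})$ bound allows any constant margin. Standard sparsification would give a near-linear error bound with logarithmic losses. Our proof avoids these losses by first identifying the weights.

## 4 *Does* the optimizer reach the maximum?

Take $\sigma(t)=t^2$, and let $\mathcal L(\theta)$ be the mean cross-entropy of the logits $Mf_\theta$ on the full table. We study the *AdamW flow*

$$\dot\theta=-\frac{\nabla\mathcal L(\theta)}{|\nabla\mathcal L(\theta)|+\epsilon}-\theta,\tag{3}$$

where operations are coordinatewise. This is the small-step limit of full-batch AdamW with fixed momentum parameters and stability constant $\epsilon$ (cf. Ma et al., 2022). We have rescaled the weight decay to $1$. In the parametrization of Mohamadi et al., weight decay $\lambda$ corresponds to $M=h/\lambda^3$.

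**Theorem 3.** *For every $\delta\in(0,1)$ there are $p_0$, $C_1$ and $t_1$ with the following property. Let $p\ge p_0$ be prime and $M\ge C_1\log p$. Take $K$ sufficiently large given $(\delta,p,M)$, and then $h$ sufficiently large given $(\delta,p,M,K)$. Set $\epsilon=2M/(hpK)$, and draw all weights independently and uniformly from $[-K^{-2/3},K^{-2/3}]$. With probability at least $1-\delta$, the flow (3) satisfies, for all $t\ge t_1$,*

$$\|\theta(t)\|_\infty<1,\qquad\gamma(\theta(t))\ge(1-\delta)\gamma_p,\qquad\mathbb E_i\operatorname{dist}(z_i(t))\le\delta .$$

The proof is in Appendix C.

While gradients are smaller than $\epsilon$, the flow resembles gradient flow, and one frequency wins in each neuron. Once gradients exceed $\epsilon$, the update saturates and turns the winning sinusoid into a square wave. Two monotonicity arguments then preserve the margin for all time. The theorem thus gives approximate *global* optimality, which a KKT condition does not provide.

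## 5 Discussion

The norm in the margin determines the features. The same quadratic network has sinusoidal optima in the $\ell_{2,3}$ norm (Morwani et al., 2024) and square-wave optima in the $\ell_\infty$ norm. Binary input weights, additive phases and evenly used frequencies all match the ReLU experiments of Swaroop (2026). That paper does not find square waves with the square activation. Those runs lie outside the regime of Theorem 3, and we do not claim that AdamW maximizes the margin under arbitrary hyperparameters.

Theorem 3 uses the full table, so it does not combine with Theorem 2 into a proof of delayed generalization. Whether AdamW reaches the optimum from a partial table is not settled here. The constants in Theorem 2 come from a compactness argument and are not explicit.

## References

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

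O. Chervak, O. Pikhurko, and K. Staden. Minimum number of additive tuples in groups of prime order. arXiv:1710.01936, 2019.

M. Christ and M. Iliopoulou. Inequalities of Riesz–Sobolev type for compact connected Abelian groups. *Amer. J. Math.*, 2022. Theorem numbers follow arXiv:1808.08368.

A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.

E. Gronich and G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.

J. He, L. Wang, S. Chen, and Z. Yang. On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849, 2026a.

J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026b.

T. Huang and Z. Li. Provable benefits of sinusoidal activation for modular addition. Preprint, 2025.

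V. Lev. Linear equations over $\mathbb Z/p\mathbb Z$ and moments of exponential sums. *Duke Math. J.*, 2001.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

C. Ma, L. Wu, and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*, 2022.

M. A. Mohamadi, Z. Li, L. Wu, and D. J. Sutherland. Grokking modular arithmetic can be explained by margin maximization. *NeurIPS Workshop on Mathematics of Modern Machine Learning*, 2023.

M. A. Mohamadi, Z. Li, L. Wu, and D. J. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. *ICML*, 2024.

D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao, and S. Kakade. Feature emergence via margin maximization: Case studies in algebraic tasks. *ICLR*, 2024.

N. Nanda, L. Chan, T. Lieberum, J. Smith, and J. Steinhardt. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.

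E. Nazarewicz, M. O'Brien, M. O'Neill, and C. Staples. Equality in Pollard's theorem on set addition of congruence classes. *Acta Arith.*, 2007.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

J. M. Pollard. A generalisation of the theorem of Cauchy and Davenport. *J. London Math. Soc.*, 1974.

A. Power, Y. Burda, H. Edwards, I. Babuschkin, and V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.

A. Swaroop. Latent algorithmic structure precedes grokking: A mechanistic study of ReLU MLPs on modular arithmetic. arXiv:2603.23784, 2026.

B. Szegedy. Limits of functions on groups. *Trans. Amer. Math. Soc.*, 2018.

Y. Tian. Provable scaling laws of feature emergence from learning dynamics of grokking. Preprint, 2025.

N. Tsilivis, G. Vardi, and J. Kempe. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. *ICLR*, 2025.

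S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

## A Construction and Optimality

### A.1 Background and notation

Write $e(t)=e^{2\pi it}$ and $\hat u(k)=\mathbb E_a\,u(a)e(-ka/p)$. For a neuron $z=(u,v,w)$ define

$$\Phi(z)=\mathbb E_x\big[\sigma(u(a)+v(b))\,(w(y)-\mathbb Ew)\big],$$

$$\Lambda(z)=\mathbb E_x\big[u(a)v(b)\,(w(y)-\mathbb Ew)\big]=\sum_{k\ne0}\hat u(k)\hat v(k)\overline{\hat w(k)} .$$

As in Morwani et al. (2024), we bound the minimum margin by the average margin over inputs and wrong labels:

$$\gamma(\theta)\le\frac p{p-1}\,\mathbb E_i\Phi(z_i).\tag{4}$$

Let $u^s$ equal $+1$ where $u>s$ and $-1$ elsewhere. If $|u|\le1$, then $u=\frac12\int_{-1}^1u^s\,ds$.

Let $\mathcal G$ be the group of the $p^2(p-1)$ maps $(a,b,c)\mapsto(ga+s,\,gb+t,\,gc+s+t)$ with $g,s,t\in\mathbb Z_p$ and $g\ne0$. It is transitive on the triples with $c=a+b$, and on those with $c\ne a+b$. It acts on neurons, preserves $\Phi$ and $\Lambda$, and permutes the square-wave neurons.

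We use two known results. Let $A,B\subseteq\mathbb Z_p$, and let $r(c)$ count the pairs in $A\times B$ with sum $c$.

* **Pollard (1974).** For integers $0\le\ell\le\min(|A|,|B|)$, we have $\sum_c\min(\ell,r(c))\ge\ell\min(p,|A|+|B|-\ell)$.
* **Nazarewicz et al. (2007, Theorem 3).** Suppose equality holds, $2\le\ell\le\min(|A|,|B|)-2$, and $|A|+|B|<p+\ell$. Then $A$ and $B$ are arithmetic progressions with the same difference.

The use of Pollard's theorem to count solutions of $a+b=c$ follows Lev (2001); see also Chervak et al. (2019).

### A.2 The optimal neuron

**Lemma 4.** *Let $\sigma$ be admissible. There is a measure $\mu$ on $[-1,1]^2$ of mass $\kappa$, whose marginals have almost everywhere positive densities, such that for $\xi,\zeta\in[-1,1]$,*

$$\sigma(\xi+\zeta)=\sigma(\xi-1)+\sigma(\zeta-1)-\sigma(-2)+\int\mathbf 1[\xi>s]\,\mathbf 1[\zeta>t]\,d\mu(s,t).\tag{5}$$

*Consequently, if $|u|,|v|\le1$, then*

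$$\Phi(u,v,w)=\frac14\int\Lambda(u^s,v^t,w)\,d\mu(s,t).\tag{6}$$

*Proof.* Give the rectangle $[s,s')\times[t,t')$ the mass

$$\sigma(s'+t')-\sigma(s'+t)-\sigma(s+t')+\sigma(s+t).$$

Convexity makes this nonnegative, so it defines a Lebesgue–Stieltjes measure satisfying (5). Each marginal has density $\sigma'(s+1)-\sigma'(s-1)$, which is positive by admissibility.

A function of $a$ alone, or of $b$ alone, is orthogonal to $w(y)-\mathbb Ew$. Since $\mathbf 1[u>s]=(1+u^s)/2$, equation (6) follows. □

**Lemma 5.** *Let $p\ge13$. The maximum of $\Lambda$ on $[-1,1]^{3p}$ is*

$$\Lambda_p=\frac{p^2+1-2\chi/p}{2p^2}.$$

*The $\pm1$-valued maximizers are exactly the square-wave neurons.*

*Proof.* By trilinearity it suffices to treat $\pm1$-valued triples. Let $A,B,C$ be the sets where $u,v,w$ equal $+1$, and let $N=\sum_{c\in C}r(c)$. Then

$$\Lambda=8\big(N/p^2-|A||B||C|/p^3\big).$$

If $|C|>|A|+|B|$, then $N\le|A||B|$ gives $\Lambda\le8|A||B|(p-|C|)/p^3\le8/27$. The same bound holds if either of the other triangle inequalities fails. It also holds if $|A|+|B|+|C|>2p$, by passing to $(-u,-v,w)$.

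In the remaining case, $\ell^*=(|A|+|B|-|C|)/2$ lies between $\max(0,|A|+|B|-p)$ and $\min(|A|,|B|)$. For $\ell\in\{\lfloor\ell^*\rfloor,\lceil\ell^*\rceil\}$, Pollard's theorem gives

$$N\le\ell|C|+\sum_c(r(c)-\ell)_+\le|A||B|-(\ell^*)^2+(\ell-\ell^*)^2.\tag{7}$$

Write the three sizes as $(p+X)/2$, $(p+Y)/2$, $(p+Z)/2$, so that $X,Y,Z$ are odd. Let $\iota=1$ if $|A|+|B|+|C|$ is odd, and $\iota=0$ otherwise. Substituting into (7) yields

$$2p^2\Lambda\le p^2-\big(X^2+Y^2+Z^2+2XYZ/p\big)+4\iota.\tag{8}$$

We have $|XYZ|/p\le|XYZ|^{2/3}\le(X^2+Y^2+Z^2)/3$, so the bracket is at least $(X^2+Y^2+Z^2)/3$. There are three cases.

* If one of $|X|,|Y|,|Z|$ is at least $3$, the right side of (8) is at most $p^2+1/3$.
* If all three equal $1$ and $\iota=0$, it is less than $p^2$.
* If all three equal $1$ and $\iota=1$, then $3p+X+Y+Z\equiv2\pmod 4$. This means $XYZ=\chi$, and the right side equals $2p^2\Lambda_p$.

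Hence $\Lambda\le\Lambda_p$, and equality requires the last case.

Suppose equality holds, and put $\ell=\lfloor\ell^*\rfloor\in[(p-5)/4,(p+1)/4]$. Pollard's bound is tight, and the equality theorem applies because $p\ge13$. So $A$ and $B$ are progressions with a common difference and sizes $(p\pm1)/2$. That is, $u$ and $v$ have the form (2).

The first inequality in (7) is tight at both $\ell$ and $\ell+1$, which forces $C=\{r>\ell\}$. After the dilation that makes $A$ and $B$ intervals, this set is an interval whose centre is the sum of their centres. Its size is $(p\pm1)/2$, so $w$ also has the form (2).

Conversely, let $k=1$ and $\alpha=\beta=0$. Then $A=B=C$ is a centred interval of odd size $n=(p\pm1)/2$, and $N=(3n^2+1)/4$. This is equality in (7). Every other square-wave neuron arises from this one through $\mathcal G$ and negating two components. Both operations preserve $\Lambda$. □

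Let $D(j)$ be the $j$th Fourier coefficient of $a\mapsto\mathrm{sq}(a/p)$, and put $F(d)=\sum_{j\ne0}D(j)^3e(jd/p)$. Both functions are real and even.

**Lemma 6.** *We have*

$$2D(1)^3-\sum_{j\ne0,\pm1}|D(j)|^3\ge\frac14.\tag{9}$$

*A square-wave neuron of frequency $k$ satisfies $\Lambda(u,v,w(\cdot+d))=F(kd)$. Each of its components determines $\pm k$, and any two determine the third.*

*Proof.* A geometric sum gives $D(1)=1/(p\sin(\pi/2p))\ge2/\pi$, so $2D(1)^3>1/2$. By Parseval, $\sum_{j\ne\pm1}D(j)^2\le1-8/\pi^2<1/4$. This proves (9).

For $\alpha\in\frac1p\mathbb Z$ we have $\hat u(jk)=D(j)e(j\alpha)$, and adding $1/2$ to $\alpha$ negates both $u$ and $w$. The analogous facts hold for $\beta$, and the formula for $\Lambda$ follows. In all cases $|\hat u|$ is largest exactly at $\pm k$, and $\hat u(k)=D(1)e(\alpha)$. So each component determines its frequency and phase up to a joint sign. □

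### A.3 Proof of Theorem 1

(a) By (6) and Lemma 5, $\Phi\le\kappa\Lambda_p/4$, with equality for square-wave neurons. Then (4) gives $\gamma(\theta)\le\gamma_p$.

The network formed by the $\mathcal G$-orbit of a square-wave neuron has all its margins equal, so it attains $\gamma_p$. Copies of this orbit do the same. For general $h$, sample $h$ neurons from the orbit independently. Hoeffding's inequality and a union bound over the $p^3$ logits give the last claim.

(b) If $\gamma(\theta)=\gamma_p$, then all margins are equal and every neuron maximizes $\Phi$. Fix a neuron. By (6) and Lemma 5, $(u^s,v^t,w^r)$ is a square-wave neuron for $\mu$-almost every $(s,t)$ and almost every $r\in[-1,1]$. By Lemma 6, $w^r$ does not depend on $r$, so $w=w^r$.

The marginals of $\mu$ have positive densities. Hence the nested sets $\{u>s\}$ have size $(p\pm1)/2$ for almost every $s\in[-1,1]$. It follows that $u$ agrees with these $u^s$ outside at most one entry, and likewise for $v$.

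If $\sigma$ is strictly convex, then $\mu$ charges every open rectangle. Since $(v^t,w)$ determines $u^s$, the latter cannot depend on $s$. Thus $u=u^s$, and likewise $v=v^t$.

Let $k_i$ be the frequency of $w_i$. Equation (6), applied to shifts of $w_i$, gives

$$\mathbb E_x\big[f_\theta(x,y)-f_\theta(x,y+d)\big]=\frac\kappa4\,\mathbb E_i\big[F(0)-F(k_id)\big].\tag{10}$$

So $\mathbb E_iF(k_id)$ is constant on $d\ne0$, and its Fourier coefficients at $n\ne0$ are all equal. These coefficients are $\sum_{j\ne0}D(j)^3\nu(n/j)$, where $\nu$ is the law of $\pm k_i$ with a uniform sign.

Put $\nu'=\nu-1/(p-1)$. The function $n\mapsto\sum_{j\ne0}D(j)^3\nu'(n/j)$ on nonzero $n$ is constant and sums to zero, so it vanishes. Evaluating it at a maximizer of $|\nu'|$ and using (9) gives $\nu'=0$. □

## B Margin-Based Generalization Bound

In this appendix, implicit constants may depend on $\sigma$.

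### B.1 Stability

We use Theorems 1.2 and 1.3 of Christ & Iliopoulou (2022). Let $\mathbb G$ be a compact connected abelian group with Haar probability measure $|\cdot|$. Suppose that $|A|,|B|,|C|$ satisfy the triangle inequalities and sum to at most $2$. Then

$$\int_C\mathbf 1_A*\mathbf 1_B\le|A||B|-\tfrac14\big(|A|+|B|-|C|\big)^2.\tag{11}$$

If equality holds and all three measures are $1/2$, then up to null sets $A,B,C$ are preimages of arcs under a single continuous homomorphism $\pi:\mathbb G\to\mathbb R/\mathbb Z$. The centre of the third arc is the sum of the other two centres.

**Lemma 7.** *Let $p\to\infty$ through primes. Consider networks of arbitrary widths with $\|\theta\|_\infty\le1$ and $\mathbb E_i\Phi(z_i)\ge\kappa/8-o(1)$. Then $\mathbb E_i\operatorname{dist}(z_i)\to0$.*

*Proof.* We first show that if $z_p\in[-1,1]^{3p}$ and $\Lambda(z_p)\to1/2$, then $\operatorname{dist}(z_p)\to0$. We pass to a limit group, in the manner of Szegedy (2018). It suffices to prove convergence along every nonprincipal ultrafilter, so fix one and take limits along it.

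For $\mathbf k=(k_p)$ in the ultraproduct of the groups $\mathbb Z_p$, put $U(\mathbf k)=\lim\hat u_p(k_p)$. Define $V$ and $W$ similarly. These functions are square-summable, so their supports generate a countable subgroup. This subgroup is torsion-free, so its Pontryagin dual $\mathbb G$ is compact and connected.

Let $z_\infty=(u_\infty,v_\infty,w_\infty)$ be the real functions on $\mathbb G$ with Fourier coefficients $U,V,W$. A trigonometric polynomial $P$ on $\mathbb G$ has counterparts $P_p$ on $\mathbb Z_p$, and

$$\int(1\pm u_\infty)|P|^2=\lim\mathbb E\,(1\pm u_p)|P_p|^2\ge0.$$

Hence $|u_\infty|\le1$, and likewise $|v_\infty|,|w_\infty|\le1$.

Frequencies outside the $n$ largest coefficients of $u_p$ contribute at most $n^{-1/2}$ to $\Lambda(z_p)$, by Cauchy–Schwarz. The same bound holds in the limit. Therefore $\Lambda(z_\infty)=1/2$.

Repeat the computation leading to (8), with (11) in place of (7). For $\pm1$-valued triples on $\mathbb G$ it gives

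$$\Lambda\le\max\Big\{\tfrac8{27},\ \tfrac12-\tfrac16\big[(\mathbb Eu)^2+(\mathbb Ev)^2+(\mathbb Ew)^2\big]\Big\}.$$

So almost every triple $(u_\infty^s,v_\infty^t,w_\infty^r)$ has $\Lambda=1/2$ and zero means. Nested sets of equal measure coincide up to null sets, so $z_\infty$ is itself $\pm1$-valued. The equality case of (11) now gives

$$z_\infty=\big(\mathrm{sq}(\pi(\cdot)+\alpha),\ \mathrm{sq}(\pi(\cdot)+\beta),\ \mathrm{sq}(\pi(\cdot)+\alpha+\beta)\big),$$

where $e(\pi(\cdot))$ is a nontrivial character $\mathbf k$.

Put $g_p(a)=\cos2\pi(k_pa/p+\alpha)$. The value of $U(\mathbf k)$ shows that $\mathbb E\,u_pg_p$ has the same limit as $\mathbb E|g_p|$, namely $2/\pi$. Thus $\mathbb E\,|g_p|\,|u_p-\operatorname{sign}g_p|\to0$. Since $|g_p|$ is small only on a small fraction of $\mathbb Z_p$, we get $\|u_p-\operatorname{sign}g_p\|_1\to0$. The same argument applies to $v_p$ and $w_p$. Rounding $\alpha,\beta$ to $\frac1{2p}\mathbb Z$ changes $O(1)$ entries, which proves the first claim.

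Now we prove the lemma. Since $\Phi\le\kappa/8+o(1)$ and $\operatorname{dist}\le6$, Markov's inequality reduces it to a single sequence of neurons with $\Phi\to\kappa/8$.

By (6), $\Lambda(u^s,v^t,w)\to1/2$ in $\mu$-measure. Any subsequence has a further subsequence along which this holds $\mu$-almost everywhere. At such points $(s,t)$, the first claim gives $\operatorname{dist}(u^s,v^t,w)\to0$. In particular $\mathbb Eu^{s'}\to0$ for Lebesgue-almost every $s'$. Fix one such $(s,t)$. The level sets are nested, so

$$\|u-u^s\|_1\le\frac12\int_{-1}^1\big|\mathbb Eu^{s'}-\mathbb Eu^s\big|\,ds'\to0.$$

Likewise $\|v-v^t\|_1\to0$, and hence $\operatorname{dist}(z)\to0$. □

### B.2 Proof of Theorem 2

**The good event.** A *box* is a set $\{x:a\in A,\ b\in B,\ y\in C\}$. For each such $A,B,C$ and each network $g$ of $\lceil\log^2p\rceil$ square-wave neurons, consider also the set

$$\big\{x\text{ in the box}:\ g(x,y)-g(x,c)<\kappa/16\text{ for some }c\in C\setminus\{y\}\big\}.\tag{12}$$

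For large $p$, there are at most $8^p\big(1+(4p^3)^{\lceil\log^2p\rceil}\big)\le e^{3p}$ sets of these two kinds. By Hoeffding's inequality, with probability at least $1-e^{-p}$ each of them has empirical measure within $2\sqrt{p/m}$ of its true measure.

Suppose the main claim fails. Then there is a sequence with $p\to\infty$ and $m/p\to\infty$, samples in the good event, and networks $f=f_\theta$ with $\gamma_S(\theta)\ge\kappa/8-o(1)$, for which the average distance or the test error exceeds $\varepsilon$. We show that both tend to zero.

By (5), any function $\sigma(u(a)+v(b))w(y)$ with $|u|,|v|,|w|\le1$ is a signed mixture of box indicators of total mass $O(1)$. So the empirical and true means of $f(x,y+d)$ differ by $o(1)$, uniformly in $d$. The same holds for $f(x,c)$, uniformly in $c$. Also, each class labels only an $o(1)$ fraction of $S$. Averaging the training constraints therefore gives, uniformly in $d\ne0$ and in $c$,

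$$\mathbb E_x[f(x,y)-f(x,y+d)]\ge\kappa/8-o(1),\qquad\mathbb E_x[f(x,y)-f(x,c)]\ge\kappa/8-o(1).\tag{13}$$

**Step 1: the weights.** Averaging the first inequality over $d$ gives $\mathbb E_i\Phi(z_i)\ge\kappa/8-o(1)$. By Lemma 7, $\eta:=\mathbb E_i\operatorname{dist}(z_i)\to0$.

Let $z_i^\circ$ be a nearest square-wave neuron to $z_i$, let $k_i$ be its frequency, and let $f^\circ$ be the network of these neurons. Since $\mathbb E_i|\mathbb Ew_i|=o(1)$, we have $\mathbb E_cf(x,c)=o(1)$ uniformly in $x$. Hence $\mathbb E_xf(x,y)=\mathbb E_i\Phi(z_i)+o(1)\le\kappa/8+o(1)$. Then (13) gives

$$\mathbb E_xf(x,c)\le o(1)\quad\text{uniformly in }c.\tag{14}$$

**Step 2: most classes.** Call a first operand $a$ *good* if $\mathbb E_i|u_i(a)-u_i^\circ(a)|\le\sqrt\eta$. Define good second operands and good classes in the same way, using $v$ and $w$. At most $\sqrt\eta\,p$ symbols of each kind are bad.

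Sampling neurons of $f^\circ$ (Maurey's method; see Pisier, 1981) gives a network $g$ of $\lceil\log^2p\rceil$ square-wave neurons with $\|g-f^\circ\|_\infty=o(1)$. Thus $f=g+o(1)$ uniformly on good triples.

Take $A,B,C$ in (12) to be the good symbols. The resulting set contains no training point, so its true measure is $o(1)$. Call $x$ *typical* if it lies in the good box but outside this set. All but $o(p^2)$ inputs are typical.

For typical $x$, we have $f(x,y)\ge f(x,c)+\kappa/16-o(1)$ for every good $c\ne y$. Averaging over these $c$ gives

$$f(x,y)\ge\kappa/16-o(1).\tag{15}$$

It remains to show that bad classes win on few typical inputs.

**Step 3: equidistribution.** Put $\phi_i(x)=\sigma(u_i^\circ(a)+v_i^\circ(b))$. We claim that for any sets $R\subseteq\mathbb Z_p^2$ with $|R|/p\to\infty$,

$$\mathbb E_i\big|\mathbb E_{x\in R}\,\phi_i(x)-\mathbb E_x\phi_i(x)\big|\to0.\tag{16}$$

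The first inequality in (13) also holds for $f^\circ$, because rounding changes each mean by $O(\eta)$. Identity (10) applies to $f^\circ$, and $F(0)=\Lambda_p\to1/2$. So $\mathbb E_iF(k_id)\le o(1)$ uniformly in $d\ne0$.

Fix integers $(j_1,j_2)\ne(0,0)$. Put $L(x)=j_1a+j_2b$ and

$$Q(n)=\mathbb E_i\big|\mathbb E_{x\in R}\,e(nk_iL(x)/p)\big|^2 .$$

For large $p$, every fibre of $L$ has $p$ points. Hence for $n\ne0$,

$$\sum_{j\ne0}D(j)^3Q(jn)=\mathbb E_{x,x'\in R}\,\mathbb E_iF\big(nk_i(L(x)-L(x'))\big)\le o(1)+F(0)\frac p{|R|}=o(1).$$

At a nonzero $n$ maximizing $Q$, the left side is at least $Q(n)/4$ by (9). Thus $Q(1)\to0$.

The function $(s,t)\mapsto\sigma(\mathrm{sq}(s)+\mathrm{sq}(t))$ is Riemann integrable on the torus. It therefore lies between two trigonometric polynomials whose integrals are arbitrarily close. Each $\phi_i$ is a translate of this function, evaluated at $(k_ia/p,k_ib/p)$, and translation does not change the moduli of Fourier coefficients. Applying $Q(1)\to0$ to each nonconstant term shows that $\mathbb E_{x\in R}\phi_i$ converges, in mean over $i$, to the integral of the function. The same holds for $R=\mathbb Z_p^2$, which proves (16).

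**Step 4: bad classes.** For a bad class $c$, let $R_c$ be the set of typical $x$ with $f(x,c)\ge f(x,y)$. If $R_c$ is nonempty, then (14) and (15) give

$$\frac\kappa{16}-o(1)\le\mathbb E_{x\in R_c}f(x,c)-\mathbb E_xf(x,c)\le\mathbb E_i\big|\mathbb E_{x\in R_c}\phi_i-\mathbb E_x\phi_i\big|+o(1).$$

The last inequality uses $|w_i(c)|\le1$ and the fact that typical inputs have good operands.

By (16), $\max_c|R_c|/p$ stays bounded along the sequence. So the bad classes together cause $O(\sqrt\eta\,p^2)=o(p^2)$ errors on typical inputs. The test error tends to zero, which is a contradiction.

The statement about maximizers follows from Theorem 1(a) after enlarging $C_0$, since $\gamma_S\ge\gamma$ and $\gamma_p>\kappa/8$. □

## C Convergence of the AdamW Flow

Here $\sigma(t)=t^2$, so $\Phi=2\Lambda$. Put $\psi(t)=t/(1+|t|)$. This function is odd, increasing and $1$-Lipschitz, and $|\psi(t)-t|\le t^2$.

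Let $\|z\|^2=\|u\|_2^2+\|v\|_2^2+\|w\|_2^2$, and let $G$ be the gradient of $\Lambda$ for this inner product. Then $\|G(z)\|_\infty\le\|z\|^2$. The map $G$ sends the constant mode to zero, and acts on the Fourier coefficients at each nonzero frequency by

$$(U,V,W)\mapsto(\bar VW,\ \bar UW,\ UV).\tag{17}$$

### C.1 One neuron

**Lemma 8.** *For every $\delta>0$ there is $p_0$ such that the following holds for all primes $p\ge p_0$, all $M,t_1>0$, and almost every $\xi\in[-1,1]^{3p}$. For each $K$, let $z$ solve*

$$\dot z=\psi\big(K\omega(t)G(z)\big)-z,\qquad z(0)=K^{-2/3}\xi,\tag{18}$$

*where $\omega$ is continuous and $|\log\omega(t)|\le3M(t+K^{-2/3})^3$. Then*

$$\liminf_{K\to\infty}\Lambda(z(t_1))\ge\big(\tfrac12-\delta\big)(1-e^{-t_1})^3.$$

*Proof.* We may take $\delta$ small and prove the bound with $O(\delta)$ in place of $\delta$. Parameters are chosen in the order $\delta$, $(r_1,T)$, $\eta$, $p$, $K$. Constants in $O(\cdot)$ are absolute, while those in $O_\xi(\cdot)$ may depend on $p$ and $\xi$. Derivatives of norms are upper one-sided derivatives.

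The rescaled neuron $Z(\tau)=K^{1/2}z(K^{-1/2}\tau)$ satisfies

$$Z'=\psi(\omega G(Z))-K^{-1/2}Z,\qquad Z(0)=K^{-1/6}\xi.\tag{19}$$

Stages 1–3 end by time $\tau=O_\xi(K^{1/6})$. On any such interval, $\omega\to1$ uniformly as $K\to\infty$.

**Stage 1: one frequency wins.** This is the competition between frequencies studied by He et al. (2026a). As $K\to\infty$, the path $s\mapsto K^{1/6}Z(K^{1/6}s)$ converges to the solution of $\Xi'=G(\Xi)$ with $\Xi(0)=\xi$. The convergence is uniform on compact intervals before blow-up.

By (17), the frequencies of $\Xi$ evolve independently. At one frequency put $P=UV\bar W$. Then

$$(|U|^2)'=(|V|^2)'=(|W|^2)'=2\operatorname{Re}P,\qquad P'=|UV|^2+|VW|^2+|WU|^2\ge3|P|^{4/3}.$$

So the following two quantities are conserved:

$$J=|\operatorname{Im}P|,\qquad\Delta=\big||U|^2-|V|^2\big|+\big||U|^2-|W|^2\big| .$$

For almost every $\xi$ we have $J>0$, and then $\operatorname{Re}P\to+\infty$ in finite time. This time is homogeneous of degree $-1$ in the initial coefficients at that frequency. By Fubini's theorem, the blow-up times of different pairs $\pm k$ are distinct for almost every $\xi$.

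Let $\pm k$ be the first pair to blow up. From now on $P,J,\Delta$ refer to the coefficients of $Z$ at $k$. Let $\varrho=\|Z\|$, and let $N$ be the norm of the part of $Z$ outside the frequencies $\pm k$. Define the scale-invariant defect

$$\mathfrak d=N/\varrho+\Delta/\varrho^2+J/\varrho^3 .$$

Call a neuron *pure of amplitude $r$* if it has the form (2) with real phases and with $2r\cos2\pi t$ in place of $\mathrm{sq}(t)$. Such a neuron has norm $\sqrt6\,r$ and $\Lambda=2r^3$.

Fix a small absolute constant $d_0$. If $\operatorname{Re}P>0$ and $\mathfrak d\le d_0$, then $Z$ is within $O(\mathfrak d\varrho)$ of a pure neuron of the same norm, and $\Lambda(Z)\ge\varrho^3/10$.

The defect of $\Xi$ tends to zero at the first blow-up. So for large $K$ there is a time $O_\xi(K^{1/6})$ at which $\operatorname{Re}P>0$, $\mathfrak d\le d_0/2$, and $\varrho=\varrho_0$ is of order $K^{-1/6}$.

**Stage 2: the sinusoid grows.** Equation (19) reads $Z'=\omega G(Z)-K^{-1/2}Z+O(\varrho^4)$. While $\mathfrak d\le d_0$ and $\varrho$ is below a small absolute constant, $\operatorname{Re}P$ cannot vanish, and

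$$\varrho'\ge\varrho^2/5,\qquad N'\le O(N^2+\varrho^4),\qquad\Delta'\le O(\varrho^5),\qquad J'\le O(\varrho^6).$$

The first bound uses $\langle G(Z),Z\rangle=3\Lambda(Z)$ and $\varrho_0\gg K^{-1/2}$. The others use (17) and the fact that weight decay only shrinks $N$, $\Delta$ and $J$.

For small $d_0$ these bounds give $dN/d\varrho\le N/(2\varrho)+O(\varrho^2)$. Integrating all three quantities with respect to $\varrho$ yields

$$\mathfrak d\le\tfrac12d_0(\varrho_0/\varrho)^{1/2}+O(\varrho^2),$$

so the condition $\mathfrak d\le d_0$ persists.

Thus, for any small fixed $\eta$, the norm reaches $\sqrt6\,\eta$ within a further time $5/\varrho_0$. For large $K$, the neuron $Z$ is then within $O(\eta^3)$ of a pure neuron of amplitude $\eta$, with some phases $\alpha,\beta$. Also $\|Z\|_\infty\le1$ at this time, because $\|Z\|_\infty'\le2\varrho^2\le10\varrho'$. We restart the clock $\tau$ here.

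**Stage 3: the wave becomes square.** On the circle $\mathbb R/\mathbb Z$, consider the profile $\varphi_\tau$ defined by

$$\partial_\tau\varphi=\psi(\varphi*\varphi),\qquad\varphi_0(s)=2\eta\cos2\pi s .$$

It exists for all time and is Lipschitz in $s$, uniformly on bounded time intervals.

Let $\mathcal C$ be the closed convex cone of continuous even functions that are nonincreasing on $[0,1/2]$ and change sign under a shift by $1/2$. Its members are nonnegative on $[-1/4,1/4]$. The cone is preserved by $\psi$. It is also preserved by convolution: its members are constants plus positive mixtures of indicators of centred arcs, and the convolution of two such indicators is even and nonincreasing on $[0,1/2]$. Hence $\varphi_\tau\in\mathcal C$, and $\varphi_\tau-\varphi_{\tau'}\in\mathcal C$ whenever $\tau\ge\tau'$.

Write $\varphi=2r\cos2\pi s+\varphi^\perp$, where $r=\hat\varphi(1)$. While $r$ is small and $\|\varphi^\perp\|_\infty\le r^2$, we have $r'=r^2+O(r^4)$ and $\|\varphi^\perp\|_\infty'\le O(r^4)$. Therefore, up to the time $\tau_1$ at which $r$ reaches a small level $r_1>\eta$,

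$$r'=r^2+O(r^4),\qquad\|\varphi^\perp\|_\infty=O(r^3),\qquad\int_0^{\tau_1}r^2\,d\tau=O(r_1).\tag{20}$$

Let $I=\{|s|\le1/4-\delta\}$. Chebyshev's integral inequality gives $r=\int|\varphi(s)|\,|\cos2\pi s|\,ds\ge\frac2\pi\|\varphi\|_1$. So on $I$, for $\tau\ge\tau_1$,

$$\varphi_\tau*\varphi_\tau\ \ge\ \varphi_\tau*\varphi_{\tau_1}\ \ge\ r(\tau)\big(2r_1\sin2\pi\delta-O(r_1^3)\big)\ \ge\ \delta r_1\,r(\tau),$$

provided $r_1$ is small in terms of $\delta$.

It follows that $r'=\int\psi(\varphi*\varphi)\cos2\pi s\,ds$ is bounded below, for $\tau\ge\tau_1$, by a positive constant depending only on $\delta$. Hence $\partial_\tau\varphi\to1$ uniformly on $I$ as $\tau-\tau_1\to\infty$, at a rate independent of $\eta$.

Choose $T=T(\delta)\ge1/\delta$ so that $\varphi_{\tau_1+T}\ge(1-\delta)T$ on $I$. Since $|\varphi_{\tau_1+T}|\le T+1$, we get

$$\big\|\varphi_{\tau_1+T}/T-\mathrm{sq}\big\|_1=O(\delta).\tag{21}$$

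We now compare $Z$ with this profile. Let $\tilde Z(\tau)$ be the neuron (2) with $\varphi_\tau$ in place of $\mathrm{sq}$, using the frequency and phases from Stage 2. In the rest of this stage, $o(1)$ refers to $K\to\infty$ followed by $p\to\infty$, with $\delta$ and $\eta$ fixed.

On $[0,\tau_1+T]$, both $Z$ and $\tilde Z$ solve $Y'=\psi(G(Y))+o(1)$. For $Z$ this is (19). For $\tilde Z$ it holds because $\varphi$ is even, Lipschitz and of mean zero, so that $G(\tilde Z)$ consists of Riemann sums for $\varphi*\varphi$ up to $o(1)$.

Put $E=\|Z-\tilde Z\|$, and let $\hat r$ be the largest modulus of a Fourier coefficient of $\tilde Z$. By (17), the derivative of $G$ at $\tilde Z$ has operator norm at most $2\hat r$. Hence

$$E'\le2(\hat r+E)E+o(1).$$

Up to time $\tau_1$, equation (20) gives $\hat r\le r'/r+O(r^3)$. So while $E\le r^2$,

$$(E/r^2)'\le O(r^2)\,E/r^2+o(1).$$

Initially $E/r^2=O(\eta)$. By (20) and Grönwall's inequality, $E/r^2=O(\eta)+o(1)$ throughout $[0,\tau_1]$.

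On $[\tau_1,\tau_1+T]$ we have $\hat r\le T+1$. While $E\le1$, the error therefore grows by at most a factor depending only on $\delta$, plus $o(1)$. Choose $\eta$ small, then $p$ large, then $K$ large, so that $E\le1$ throughout.

By (21) and $T\ge1/\delta$, at time $\tau_1+T$ we have

$$\Lambda(Z)\ge\big(\tfrac12-O(\delta)\big)T^3,\qquad\|Z\|_\infty\le T+O(1).\tag{22}$$

The second bound holds because $\|Z\|_\infty$ grows by $O(\int r^2\,d\tau)$ before $\tau_1$, and at speed at most $1$ afterwards.

**Stage 4: the normalized value persists.** This step adapts the margin monotonicity of Lyu & Li (2020) and Tsilivis et al. (2025). Return to the original variables. Let $t_2$ be the time at which (22) holds, so that $t_2\to0$ as $K\to\infty$.

Let $\rho$ solve $\dot\rho=1-\rho$ with $\rho(t_2)=K^{-1/2}(T+C)$, where the absolute constant $C\ge0$ is taken from (22). Since $|\psi|<1$, we have $\|z(t)\|_\infty\le\rho(t)$ for $t\ge t_2$.

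Write $\|G\|_1$ for the sum of the $L^1$ norms of the three components. We have $g\,\psi(K\omega g)\ge|g|-1/(K\omega)$ for every real $g$, and $\|G\|_1\ge\langle G,z\rangle/\rho=3\Lambda/\rho$. Therefore

$$\dot\Lambda\ge\frac{3\Lambda}\rho-3\Lambda-\frac3{K\omega},\qquad\text{that is,}\qquad\frac d{dt}\,\frac\Lambda{\rho^3}\ge-\frac3{K\omega\rho^3}.$$

Up to a small fixed time depending on $M$, we have $\omega\ge1/2$ and $\dot\rho\ge1/2$. On that interval, $\Lambda/\rho^3$ decreases by at most $6/(K\rho(t_2)^2)\le6/T^2$. From then until $t_1$, both $\omega$ and $\rho$ are bounded below independently of $K$, so the further decrease tends to zero.

By (22), $\Lambda/\rho^3$ starts at $\frac12-O(\delta)$ or more. Finally, $\rho(t_1)\to1-e^{-t_1}$. □

### C.2 Proof of Theorem 3

The bound $\|\theta(t)\|_\infty<1$ holds because $|\psi|<1$. It suffices to prove the margin claim, since the distance claim then follows from (4) and Lemma 7 after shrinking $\delta$. For the margin claim we take $C_1=16/\delta$.

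**Infinite width.** With our choice of $\epsilon$, the flow (3) has the form

$$\dot z_i=\psi\big(K\,\mathcal V(z_i,f_\theta)\big)-z_i,$$

where $\mathcal V$ is smooth and does not depend on $h$. Consider the mean-field equation in which the average over neurons in $f_\theta$ is replaced by an expectation over the initialization. The right side is Lipschitz on the cube, so this equation has a unique solution. By the law of large numbers and Grönwall's inequality, the logits at any fixed time converge in probability to the mean-field logits as $h\to\infty$.

The initial law is $\mathcal G$-invariant, and the dynamics commute with $\mathcal G$. By uniqueness, the mean-field logits are $\mathcal G$-invariant. All their margins therefore equal

$$q(t)=\frac{2p}{p-1}\,\mathbb E\Lambda(z(t)).$$

The one-hot label minus the softmax output then has entries $\omega\cdot(\mathbf 1[c=y]-1/p)$, where $\omega=p/(p-1+e^{Mq})$. So the negative loss gradient for a neuron $z$ is $\frac{2M\omega}{hp}G(z)$, which means $\mathcal V=\omega G$.

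We have $|\log\omega|\le M|q|$, $|\Lambda(z)|\le\|z\|_\infty^3$ and $\|z(t)\|_\infty\le t+K^{-2/3}$. Hence every mean-field neuron satisfies the hypotheses of Lemma 8.

Apply that lemma with a small multiple of $\delta$, and take $t_1=t_1(\delta)$ large. By Fatou's lemma, $q(t_1)\ge1-\delta/4$ for all large $K$. For all large $h$, with probability at least $1-\delta$, we therefore have $\gamma(\theta(t_1))\ge1-\delta/2$. On this event,

$$\mathcal L(\theta(t_1))\le p\,e^{-M(1-\delta/2)}.$$

**All later times.** We use a Lyapunov function of the kind introduced for Lion by Chen et al. (2024). Let $B(s)=-|s|-\log(1-|s|)\ge0$, so that $B'=\psi^{-1}$. Put

$$\mathcal E=\mathcal L+\epsilon\sum_jB(\theta_j),\qquad g=-\nabla\mathcal L/\epsilon .$$

Since $\psi$ is increasing,

$$\dot{\mathcal E}=-\epsilon\sum_j\big(g_j-\psi^{-1}(\theta_j)\big)\big(\psi(g_j)-\theta_j\big)\le0 .$$

At time $t_1$, each of the $3ph$ weights satisfies $1-|\theta_j|\ge e^{-t_1}/2$. The second term of $\mathcal E$ is then at most $6M(t_1+1)/K$, which is below $pe^{-M}$ for large $K$. Thus

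$$\mathcal L(\theta(t))\le2p\,e^{-M(1-\delta/2)}\qquad\text{for all }t\ge t_1 .$$

So the loss of every single input is at most $2p^3e^{-M(1-\delta/2)}\le1$. Since $e^s-1\le2s$ on $[0,1]$, this gives $e^{-M\gamma(\theta(t))}\le4p^3e^{-M(1-\delta/2)}$. Therefore

$$\gamma(\theta(t))\ge1-\frac\delta2-\frac{\log(4p^3)}M\ge1-\frac{3\delta}4\ge(1-\delta)\gamma_p$$

for all large $p$, because $\gamma_p\to1$. □
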